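# Group-Level False Discovery Rate Control for Gaussian Networks without Searching over Conditioning Sets

Claude

*Autonomous unpublished manuscript*

Constraint-based methods report a connection between two brain regions when no conditioning set separates them. Checking every set takes exponential time, and skipping sets can create false connections. We show that variation between subjects can replace the search. We consider linear Gaussian acyclic models with $p$ observed regions and at least $p$ independent time points per subject. A semidefinite program gives a $P$ value for each pair of regions, and the false discovery rate (FDR) of the group-level adjacencies is controlled in finite samples. The subjects' parameters are arbitrary, regions may be hidden, and the group may contain up to a specified number $L$ of unlabeled subtypes with different graphs. For power, we assume independently sampled subjects with bounded variances, bounded precisions, and bounded spread between subjects. Every edge with nondegenerate variation in two of its parameters is then found with $p^{O(Lk)}$ subjects and operations, up to factors polynomial in the inverse signal. For a fixed spread, $k$ is logarithmic in the inverse signal. Neither sparsity, faithfulness, nor independence of the random effects is needed. We also prove two lower bounds for testing a specified pair. Without variation, the problem is NP-hard even at constant signal strength. With variation, for $L=1$, small spread, and weak signals, our exponent is optimal up to a constant factor if Goldreich's generator is pseudorandom.

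## 1. Introduction

Studies of brain connectivity usually draw their conclusions from individual connections in a network estimated from a group of subjects. The reported connections should therefore be direct, and the proportion that are spurious should be controlled. In a Bayesian network, two nonadjacent regions are independent given some set of other regions. Establishing a connection thus means ruling out $2^{p-2}$ possible separating sets.

The PC algorithm [1] shortens this search by conditioning only on current neighbors. If it loses a true edge, however, it may never test the set that would remove a false one. Li and Wang [2] proved FDR control for their PC$_{\rm fdr}$ algorithm in the limit where no true edge is lost. Strobl et al. [3] derived edge-specific $P$ values under the assumption that no type II errors occur. High-dimensional consistency of PC relies on sparsity and strong faithfulness [4], and the latter is restrictive [5]. Recently, Jahn et al. [6] obtained a finite-sample FDR bound that also accounts for orientations. Their bound requires a weak form of faithfulness and grows with the maximum degree, and their algorithm enumerates subsets of neighborhoods.

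Liu, Li, Wang, and McKeown [7] set the goal pursued here: an efficient exploratory method that controls the FDR directly at the group level, although subjects differ in both connection strength and network structure. Their gPC$_{\rm fdr}$ algorithm inserts a mixed-effect test into the PC search. Its group-level error control was supported by simulations but was not proved.

Other work has used several data sets to improve structure learning. Score-based methods assume a common causal order [8, 9]. Thompson et al. [10] prove asymptotic recovery for a nonconvex estimator with independent Gaussian random effects. Independent changes of mechanisms can identify causal directions [11, 12], but a trait such as age or disease severity may change many mechanisms together. Invariant causal prediction [13] gives finite-sample error control when the target's mechanism does not change, and its underlying search problem is NP-hard [14].

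This paper presents a group-level procedure, gSDP$_{\rm fdr}$, that rules out all separating sets at once. It rests on an algebraic fact. For an edge $a\to b$, the numerator of every partial correlation between $a$ and $b$ is bilinear in two parameters of region $b$. Its leading coefficient has a positive lower bound that does not depend on the conditioning set. We show that this property holds exactly for sample correlations and survives a convex relaxation of the search.

To our knowledge, this is the first method that combines finite-sample FDR control for arbitrary subject parameters with polynomial-time recovery of dense networks under dependent random effects. Section 2.2.3 gives the regimes in which the time is polynomial. We borrow polynomial relaxation from agnostic learning [15], multiplication of residuals over unknown classes from subspace clustering [16], and the use of local pseudorandom generators for lower bounds from learning theory [17].

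## 2. Materials and Methods

### 2.1. Preliminaries

There are $m$ subjects, $p\ge3$ observed regions, and any finite number of hidden regions. Each subject has its own directed acyclic graph (DAG) and its own parameters in the model

$$X_j=\sum_{l\in{\rm pa}(j)}\beta_{lj}X_l+\sigma_j\varepsilon_j ,\tag{1}$$

where $\sigma_j>0$ and the $\varepsilon_j$ are independent standard Gaussian variables. We collect the parameters in a matrix $V$ with

$$V_{jj}=1/\sigma_j,\qquad V_{lj}=-\beta_{lj}/\sigma_j ,$$

so that $VV^\top$ is the precision matrix of all regions. Let $\Sigma$ be the covariance matrix of the observed regions, and let $K=\Sigma^{-1}$.

A subject's data form an $N\times p$ matrix $\mathbf X$. We write $\hat\Sigma=\mathbf X^\top\mathbf X/N$ and $\hat K=\hat\Sigma^{-1}$, and we write $\hat r_{ab|C}$ for the partial correlation computed from $\hat\Sigma$. The subject index $i$ is shown only when needed. For a pair $a\sim b$, the set of the other $p-2$ observed regions is denoted by $R$.

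The user specifies an integer $L\ge1$ and a tolerated fraction $\pi\in[0,1)$ of exceptional subjects. We call $a\sim b$ *separable* if there are sets $C_1,\dots,C_L\subseteq R$ such that, in all but at most $\pi m$ subjects, $X_a\perp X_b\mid X_{C_l}$ for at least one $l$. Every reported separable pair counts as a false discovery. This includes the usual graphical notions of a false edge.

**Proposition 1.** *A pair $a\sim b$ is separable in each of the following cases.*

*(i) No regions are hidden, each subject's DAG is consistent with one of $L$ causal orders, and $a,b$ are adjacent in at most $\pi m$ subjects.*

*(ii) Each subject's DAG is a subgraph of one of $L$ DAGs, and in each of these some set of observed regions d-separates $a$ and $b$.*

Both statements follow from the Markov property [1]. In (i), take $C_l$ to be the members of $R$ that precede the later of $a,b$ in the $l$th order. All $m$ graphs may be different, and neither the orders nor their assignment to subjects need be known.

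### 2.2. Group Connectivity Inference by Semidefinite Programming

#### 2.2.1. The gSDP$_{\rm fdr}$ Algorithm

Fix a pair $a\sim b$. For each subject, compute

$$A=\hat K_{RR},\qquad g_a=A^{-1}\hat K_{Ra},\qquad g_b=A^{-1}\hat K_{Rb},\qquad \omega=\hat K_{ab}-g_a^\top Ag_b .\tag{2}$$

For every $C$, the partial correlation $\hat r_{ab|C}$ is proportional to $\omega+g_a^\top Qg_b$, where $Q$ depends only on $C$ and $A$ and satisfies $0\preceq Q\preceq A$. We replace the search over $C$ by a search over polynomial functions $Q(A)$ that obey these inequalities. To allow $L$ separating sets, we relax a product of $L$ such expressions.

Fix an even integer $k\ge2$. Let $\mathcal P$ be the vector space of tuples $Q=(Q_1,\dots,Q_L)$, where $Q_j$ is a symmetric matrix of order $(p-2)^j$ whose entries are polynomials of degree at most $j(k+1)$ in the entries of $A$. Call $Q$ *admissible at $A$* if

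$$0\preceq Q_j(A)\preceq A^{\otimes j},\qquad j=1,\dots,L.$$

With $Q_0=1$, define the residual

$$\Phi(Q)=(\hat K_{aa}\hat K_{bb})^{-L/2}\sum_{j=0}^L\binom Lj\,\omega^{L-j}\,(g_a^{\otimes j})^\top Q_j(A)\,g_b^{\otimes j}.\tag{3}$$

This is an affine function of $Q$. The statistic $T_{ab}\ge0$ is therefore given by a semidefinite program:

$$T_{ab}^2=\min\Big\{\frac1m\sum_{i=1}^m\Phi_i(Q)^2:\ Q\in\mathcal P\text{ is admissible at }A(1),\dots,A(m)\Big\}.\tag{4}$$

Prior knowledge enters as in [7], through a set $E_{\rm must}$ of assumed edges and a disjoint set $E_{\rm test}$ of pairs to be tested.

> **Algorithm 1: The gSDP$_{\rm fdr}$ algorithm.**
>
> **Input:** the data, $E_{\rm must}$, $E_{\rm test}$, the FDR level $q\in(0,1)$, and $L,\pi,k$.
>
> 1. Let $\mu_-$ and $\mu_+$ be the smallest and largest eigenvalues among the matrices $\hat K(1)^{-1}\hat K(i)$. Set $\rho=(\mu_+-\mu_-)/(\mu_++\mu_-)$ and $\nu=N-p+2$.
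> 2. For each pair in $E_{\rm test}$, solve (4) and set
> $$Y_{ab}=\max\big\{1,\ \nu\big[(T_{ab}-\rho^k)_+^2-\pi\big]\big\},\qquad P_{ab}=\big(Y_{ab}e^{1-Y_{ab}}\big)^{m/2}.$$
> 3. Apply the Benjamini–Yekutieli procedure [18]. With $H=|E_{\rm test}|$ and $H^*=H\sum_{j\le H}1/j$, find the largest $j$ such that $P_{(j)}\le jq/H^*$. Let $E_{\rm out}$ contain the pairs with the $j$ smallest $P$ values, or none if there is no such $j$.
>
> **Output:** the undirected graph with edges $E_{\rm must}\cup E_{\rm out}$.

#### 2.2.2. Finite-Sample Performance

We use the following assumptions.

**(A1)** Given the parameters, subjects are independent, and each provides $N\ge p$ independent observations from its model (1).

**(A2)** The matrices $V(1),\dots,V(m)$ are independent and identically distributed.

**(A3)** For some $M\ge1$, almost surely $\Sigma_{jj}\le M$ and $(VV^\top)_{jj}\le M$ for every observed region $j$.

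**(A4)** For some $\Delta>0$, almost surely $K(i)\preceq e^\Delta K(i')$ for all subjects $i,i'$.

Only (A1) is needed for error control. Assumption (A2) permits any dependence among the entries of $V$, and it permits random graphs. Assumption (A3) bounds the marginal variances from above and the full conditional variances from below. We call $\Delta$ the *spread* of the population.

**Theorem 2.** *Assume (A1). For every $m$, every even $k\ge2$, and all values of the subjects' parameters, each separable pair satisfies $\Pr(P_{ab}\le\alpha)\le\alpha$ for all $\alpha\in[0,1]$. Moreover,*

$$\mathbb E\left[\frac{\#\{\text{separable pairs in }E_{\rm out}\}}{\max(1,|E_{\rm out}|)}\right]\le q .$$

To state the power of the algorithm, we measure how much an edge $a\to b$ varies on its own. Put

$$x=V_{ab},\qquad y=V_{bb},$$

and let $\mathcal F$ be the $\sigma$-field generated by all other entries of $V$. With those entries fixed, $x$ adjusts the strength of the edge and $1/y$ is the gain of region $b$.

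Conditionally on $\mathcal F$, regress $x^Ly^L$ by least squares on the other monomials $x^uy^v$ with $0\le u,v\le L$. Let $\zeta$ be the residual, and define

$$\lambda_{a\to b}=(\mathbb E\zeta^2)^{1/2}.\tag{5}$$

For $L=1$, this is the error of the best approximation of $xy$ by an affine function of $x$ and $y$. It is positive for every edge if the parameters have a joint density, however they are correlated (Section 3.1).

**Theorem 3.** *There is an absolute constant $c_*$ with the following property. Assume (A1)–(A4), let $\lambda,\delta\in(0,1)$, and put $s=\lambda/(2M^3)^L$. Suppose that $\pi\le s^2/8$ and*

$$k\ge\frac{\log(4/s)}{\log\coth(2\Delta)},\tag{6}$$

$$m\ge c_*\frac{L\,p^{2L(k+2)}}{s^4}\log\frac{p}{sq\delta},\qquad N\ge c_*\left[\frac{p+\log(m/\delta)}{\min(1,\Delta^2)}+\frac1{s^2}\right].\tag{7}$$

*Then, with probability at least $1-\delta$, the set $E_{\rm out}$ contains every pair in $E_{\rm test}$ with $\max(\lambda_{a\to b},\lambda_{b\to a})\ge\lambda$.*

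The degrees of the graph, the sizes of its separating sets, and the number of hidden regions do not enter these bounds. Both theorems are proved in Appendix A.

#### 2.2.3. Computational Complexity

Program (4) has fewer than $d=2p^{2L(k+2)}$ variables. The algorithm needs a number of arithmetic operations polynomial in $m$, $N$, and $d$ (Appendix B). Fix $L,M,q,\delta$, and choose $k,m,N$ as small as Theorem 3 allows. There are three regimes.

1. If $\lambda$ and $\Delta$ are constants, then $k$ is constant. The time and sample sizes are polynomial in $p$.
2. If $\lambda\ge p^{-\gamma'}$ and $\Delta=O(p^{-\gamma})$ for fixed $\gamma,\gamma'>0$, then $k=O(1+\gamma'/\gamma)$. The time and sample sizes are again polynomial.
3. If $\lambda\ge p^{-\gamma'}$ and $\Delta$ is constant, they are $p^{O(\log p)}$.

#### 2.2.4. Miscellaneous Discussions

The FDR theorem in [7] requires $E_{\rm must}\cup E_{\rm test}$ to contain all true edges. Theorem 2 has no such requirement, so errors in the prior knowledge cannot invalidate inference about the tested pairs.

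Our null hypothesis also differs from that of gPC$_{\rm fdr}$, which asks whether a Fisher-transformed partial correlation has mean zero. A connection that is positive in half of the subjects and negative in the rest can satisfy that null, while our definition can count it as a real connection.

### 2.3. Limits of Efficient Group Inference

We now ask whether variation is necessary and whether the exponent in (7) can be improved. Take $L=1$, $\pi=0$, and $E_{\rm test}=\{a\sim b\}$, with no hidden regions. We use the following terms for a possibly randomized procedure.

- It is *efficient* if its sample sizes and running time are polynomial in $p$.
- It is *valid* if it reports the pair with probability at most $q$ whenever all subjects follow one DAG in which $a,b$ are nonadjacent.
- It *detects* a class of alternatives if, for some fixed $\epsilon>0$ and all large $p$, it reports the pair with probability at least $q+\epsilon$ throughout the class.

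Structure learning is known to be NP-hard [19]. The next result shows that valid testing of one strong edge is already hard.

**Theorem 4.** *There is a constant $c_0>0$ with the following property. Consider groups of identical subjects for which the eigenvalues of $K$ lie in $[1/2,2]$ and every population partial correlation of $a,b$ has absolute value at least $c_0$. Unless ${\rm NP}\subseteq{\rm BPP}$, no efficient valid procedure detects this class.*

The second lower bound uses the standard conjecture that Goldreich's local generator [20] is pseudorandom at polynomial stretch. Candidate predicates and supporting evidence are given in [21].

**(G)** There is $c>0$ such that, for every sufficiently large $r$, some predicate $f:\{0,1\}^r\to\{\pm1\}$ has the following property. Draw $z$ uniformly from $\{0,1\}^n$, and draw $\lfloor n^{cr}\rfloor$ independent uniform $r$-tuples $S_i$ of distinct indices. As $n\to\infty$, no randomized polynomial-time algorithm distinguishes, with constant advantage, the pairs $(S_i,f(z_{S_i}))$ from the same tuples with independent uniform signs.

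**Theorem 5.** *Assume (G). There are constants $c_1,\kappa_0>0$ such that the following holds for all fixed $\Delta\in(0,1/4]$ and $\kappa\ge\kappa_0$. Consider the populations that satisfy (A1)–(A4) with $M=2$ and spread $\Delta$, and that have $\lambda_{a\to b}\ge\Delta^\kappa$.*

*(i) No efficient valid procedure detects this class with $m\le p^{c_1\kappa}$.*

*(ii) Algorithm 1 is efficient and valid, and detects it with $m=O(p^{4\kappa+20}\log p)$.*

*(iii) An exponential-time valid procedure detects it with $m=O(p)$.*

Parts (ii) and (iii) do not use (G). Under the conjecture, efficient inference on this class needs $p^{\Theta(\kappa)}$ subjects, although $O(p)$ subjects carry enough information. Theorems 4 and 5 are proved in Appendix B.

## 3. Examples

### 3.1. Correlated Random Effects and Subtypes

Suppose that (A3) holds and the population consists of $L$ subtypes of positive probability. Each subtype has its own DAG, whose coefficients and noise levels have a joint density. Then $\lambda_{a\to b}>0$ for every edge between observed regions in every subtype.

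To see this, suppose that $\lambda_{a\to b}=0$. Then $(x,y)$ lies almost surely on the zero set of a nonzero polynomial determined by the other entries of $V$. By Fubini's theorem, this has probability zero in a subtype that contains the edge.

A quantitative bound follows when the variation has a small independent component. Suppose that $x=x_0+\xi_1$ and $y=y_0+\xi_2$, where $\xi_1,\xi_2$ are uniform on $[-\tau,\tau]$ and are independent of each other and of $(x_0,y_0,\mathcal F)$. Let $h$ be the monic Legendre polynomial of degree $L$ on this interval. Orthogonality gives

$$\mathbb E[\zeta\,h(\xi_1)h(\xi_2)]=\big(\mathbb Eh(\xi_1)^2\big)^2 .$$

By Cauchy–Schwarz,

$$\lambda_{a\to b}\ \ge\ \mathbb Eh(\xi_1)^2=\frac{(2\tau)^{2L}}{(2L+1)\binom{2L}{L}^2}\ \ge\ (\tau/2)^{2L}.\tag{8}$$

### 3.2. Exact Recovery of a Dense Network

Take any DAG without hidden regions, and any parameter matrix $\bar V$ for it whose singular values are bounded above and below by positive constants. The DAG may have order $p^2$ edges, and $\bar V$ may contain exact path cancellations. Fix $\gamma>0$, and let subjects be independent copies of

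$$V=\bar V+\Psi+\Xi,$$

where both perturbations are supported on the edges and the diagonal. The matrix $\Psi$ has any distribution with $\|\Psi\|\le p^{-\gamma}$. Independently of it, the free entries of $\Xi$ are independent and uniform on $[-\tau,\tau]$, with $\tau=p^{-1-\gamma}$.

Since $\|\Psi+\Xi\|\le2p^{-\gamma}$, for large $p$ we have $M=O(1)$ and $\Delta=O(p^{-\gamma})$. With $L=1$, (8) gives $\lambda_{a\to b}\ge\tau^2/4$ for every edge. This is the second regime of Section 2.2.3.

Test all pairs with $\pi=0$ and $q=\delta/p^2$. The probability of any false discovery is at most $H$ times the FDR, and hence at most $\delta$. The algorithm therefore returns exactly the skeleton with probability at least $1-2\delta$, using polynomial time and sample sizes.

### 3.3. Variation That Does Not Reveal an Edge

The condition on $\lambda_{a\to b}$ cannot be replaced by variation of $\beta_{ab}$ and $\sigma_b$ alone. Let $X_a,X_c$ be independent standard Gaussian variables, and let

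$$X_b=\beta X_a+2X_c+\sigma\varepsilon_b,\qquad X_e=X_b-X_c+\varepsilon_e .$$

Then $\Sigma_{ab}=\Sigma_{ae}=\beta$ and $\Sigma_{be}=\Sigma_{ee}=\beta^2+\sigma^2+2$. Hence $X_a\perp X_b\mid X_e$ for all $\beta$ and $\sigma$.

However these two parameters vary, the whole group also follows a DAG in which $a,b$ are nonadjacent. No valid procedure can then report the edge with probability above $q$. Correspondingly, $V_{cb}=-2/\sigma$ determines $y$, and $\lambda_{a\to b}=0$.

## 4. Discussion

Variation between subjects is usually treated as a source of error. The results above show that it also changes the computational problem. A strong edge is NP-hard to verify in identical subjects. It can be verified in polynomial time when its strength and the gain of its target have variation of constant size, under the bounds (A3) and (A4). If such variation is absent, the algorithm may lose power, but it keeps its FDR guarantee.

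The results are theoretical, and we report no experiments. The number of subjects in (7) is far beyond that of a typical fMRI study. Theorem 5 indicates that a substantially smaller exponent requires a narrower population model or more computation.

The method assumes Gaussian observations that are independent over time, and it infers adjacencies only. With hidden regions, a reported connection means that the observed regions cannot explain the dependence, so it may still reflect a hidden common input. Finally, the lower bounds concern a specified pair, and we have not extended them to the case where all pairs are tested.

## Appendices

## A. Proof of Theorems

We use the following notation:

- $D=R\setminus C$ is the complement of a conditioning set $C$;
- $[B]$ is a $D\times D$ matrix $B$ padded with zeros to size $R\times R$;
- $\|v\|_B=(v^\top Bv)^{1/2}$;
- $n_{ab}=(\hat K_{aa}\hat K_{bb})^{1/2}$.

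**Lemma A.1.** *If $Q$ is admissible at $A$, then $|\Phi(Q)|\le1$.*

*Proof.* The Schur complement of $A$ in $\hat K$ is positive definite. Its off-diagonal entry is $\omega$, and its diagonal entries are $\hat K_{aa}-\|g_a\|_A^2$ and $\hat K_{bb}-\|g_b\|_A^2$. Cauchy–Schwarz therefore gives

$$|\omega|+\|g_a\|_A\|g_b\|_A\le n_{ab}.$$

Admissibility gives $|(g_a^{\otimes j})^\top Q_jg_b^{\otimes j}|\le(\|g_a\|_A\|g_b\|_A)^j$. Now apply the binomial theorem to (3). ∎

**Lemma A.2.** *For every data set with invertible sample covariances and all $C_1,\dots,C_L\subseteq R$,*

$$T_{ab}\le\rho^k+\Big(\frac1m\sum_{i=1}^m\min_l\hat r_{ab|C_l}(i)^2\Big)^{1/2}.$$

*Proof.* Put $K_0=\frac12(\mu_-+\mu_+)\hat K(1)$. Then $(1-\rho)K_0\preceq\hat K(i)\preceq(1+\rho)K_0$ for all $i$. Fix $C$, let $B=(K_0)_{DD}$, and define

$$E=I-B^{-1/2}A_{DD}B^{-1/2},\qquad \Gamma=B^{-1/2}\Big(\sum_{j<k}E^j\Big)B^{-1/2}.$$

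Terms indexed by an empty $D$ are zero. The matrix $\Gamma$ is a polynomial of degree at most $k-1$ in $A$, with the same coefficients for all subjects.

At each subject, $\|E\|\le\rho<1$ and

$$A_{DD}^{-1}-\Gamma=B^{-1/2}E^k(I-E)^{-1}B^{-1/2}.$$

We also have $[A_{DD}^{-1}]\preceq A^{-1}$, as is seen by restricting $w$ to vectors supported on $D$ in the formula $v^\top A^{-1}v=\max_w(2v^\top w-w^\top Aw)$. Since $k$ is even, it follows that

$$0\preceq[\Gamma]\preceq A^{-1},\qquad 0\preceq[A_{DD}^{-1}]-[\Gamma]\preceq\rho^kA^{-1}.\tag{A.1}$$

Thus $G_C(A)=A-A[\Gamma]A$ has degree at most $k+1$, and $0\preceq G_C\preceq A$ at every subject. Set

$$\phi_C=\frac{\omega+g_a^\top G_Cg_b}{n_{ab}}=\frac{\hat K_{ab}-\hat K_{aD}\Gamma\hat K_{Db}}{n_{ab}} .$$

Lemma A.1 with $L=1$ gives $|\phi_C|\le1$.

The sample precision matrix of the regions $C\cup\{a,b\}$ is the Schur complement of $A_{DD}$ in $\hat K$. Its diagonal entries at $a,b$ are at most $\hat K_{aa},\hat K_{bb}$. Therefore

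$$|\hat K_{ab}-\hat K_{aD}A_{DD}^{-1}\hat K_{Db}|\le n_{ab}\,|\hat r_{ab|C}|.\tag{A.2}$$

By (A.1), replacing $A_{DD}^{-1}$ with $\Gamma$ changes the left side by at most $\rho^k\|g_a\|_A\|g_b\|_A\le\rho^kn_{ab}$. Hence $|\phi_C|\le|\hat r_{ab|C}|+\rho^k$.

Now let $Q_j$ be the average of $G_{C_{l_1}}\otimes\cdots\otimes G_{C_{l_j}}$ over all $l_1<\dots<l_j$. Tensor products preserve the order of positive semidefinite matrices, so $Q\in\mathcal P$ is admissible at every subject. Expanding the product shows that $\Phi(Q)=\prod_l\phi_{C_l}$. Consequently,

$$|\Phi(Q)|\le\min_l|\hat r_{ab|C_l}|+\rho^k .$$

Minkowski's inequality completes the proof. ∎

*Proof of Theorem 2.* Fix the parameters and a separable pair. For each nonexceptional subject $i$, choose one of $C_1,\dots,C_L$ that separates the pair, and let $\hat r_i$ be the corresponding sample partial correlation. These choices depend only on the parameters. Each exceptional subject contributes at most $1$ to the sum in Lemma A.2, so

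$$(T_{ab}-\rho^k)_+^2-\pi\le\frac1m\sum_{i\text{ nonexceptional}}\hat r_i^2 .$$

The $\hat r_i$ are independent. Under conditional independence given $C$, the statistic $\hat r_{ab|C}$ has the distribution of one coordinate of a uniform unit vector in $\mathbb R^n$, where $n=N-|C|\ge\nu$ [22]. Its moments satisfy

$$\mathbb E(\nu\hat r_i^2)^j=\frac{\nu^j(2j-1)!!}{n(n+2)\cdots(n+2j-2)}\le(2j-1)!! .$$

Thus $\mathbb E\exp(\theta\nu\hat r_i^2)\le(1-2\theta)^{-1/2}$ for $0\le\theta<1/2$. For $t>1$, Markov's inequality with $\theta=(1-1/t)/2$ gives

$$\Pr(Y_{ab}\ge t)\le(te^{1-t})^{m/2}.$$

The right side decreases continuously from $1$ to $0$ on $[1,\infty)$, so $P_{ab}$ is a valid $P$ value. Step 3 controls the FDR at level $q$ for valid $P$ values under arbitrary dependence [18, Theorem 1.3]. ∎

The next lemma is the main step in the proof of power. It does not require $Q$ to be a polynomial.

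**Lemma A.3.** *Assume (A1)–(A3) and $N\ge2p+8L$. If $Q$ is any measurable function of $A$ that is admissible at every $A$, then*

$$\big(\mathbb E\,\Phi(Q)^2\big)^{1/2}\ge\frac{\lambda_{a\to b}}{(2M^3)^L}.$$

*Proof.* **Step 1: separating parameters from sampling noise.** Let the columns of $\Pi$ be an orthonormal basis of the orthogonal complement of the hidden rows of $V$, chosen measurably from those rows. If no regions are hidden, take $\Pi=I$. Let $V_O$ consist of the observed rows, and put $\tilde V=V_O\Pi$. The Schur complement formula gives $K=\tilde V\tilde V^\top$.

Given $V$, the matrix $Z=\mathbf X\tilde V$ has independent standard Gaussian entries. Hence $Z$ is independent of $V$, and

$$\hat K=\tilde VW\tilde V^\top,\qquad W=N(Z^\top Z)^{-1}.\tag{A.3}$$

In other words, $\hat K$ is the Gram matrix of the rows $v_j$ of $\tilde V$ in the inner product defined by $W$.

Let $\mathcal G$ be generated by $\mathcal F$ and $Z$, and put $u=\Pi^\top e_b$. The rows $v_j$ with $j\in R$ are $\mathcal F$-measurable. Because $x$ and $y$ lie in the same column of $V$, the other two rows have the form

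$$v_a=v_a^0+xu,\qquad v_b=v_b^0+yu,$$

where $v_a^0,v_b^0,u$ are $\mathcal F$-measurable. In particular, $A$ and $Q(A)$ are $\mathcal G$-measurable.

**Step 2: the leading coefficient.** Put $z=A^{-1}\tilde V_RWu$, where $\tilde V_R$ consists of the rows indexed by $R$. Then

$$g_a=g_a^0+xz,\qquad g_b=g_b^0+yz,$$

with $\mathcal G$-measurable $g_a^0,g_b^0,z$.

Let $v^\perp$ denote the component of $v$ that is $W$-orthogonal to the rows indexed by $R$. Then $\omega=(v_a^\perp)^\top Wv_b^\perp$. This has degree at most one in each of $x,y$, and its coefficient of $xy$ is $\eta=\|u^\perp\|_W^2$.

It follows that $F=n_{ab}^L\Phi(Q)$ is a polynomial of degree at most $L$ in each of $x,y$, with $\mathcal G$-measurable coefficients. Its coefficient of $x^Ly^L$ is

$$c_L=\sum_{j=0}^L\binom Lj\eta^{L-j}(z^{\otimes j})^\top Q_j(A)z^{\otimes j}\ \ge\ \eta^L,\tag{A.4}$$

since each $Q_j(A)$ is positive semidefinite.

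**Step 3: a lower bound on $\eta$.** Let $w=\tilde V^{-1}e_b$. Then $v_j^\top w=0$ for $j\in R$, and (A.3) gives $w^\top W^{-1}w=\hat\Sigma_{bb}$.

The hidden rows of $V$ annihilate $\Pi$, so $V\Pi w=e_b$. By acyclicity, $V$ is triangular after a reordering of the regions. Hence

$$u^\top w=(V^{-1})_{bb}=1/y .$$

Since $u^\top w=(u^\perp)^\top w$, Cauchy–Schwarz gives $y^{-2}\le\eta\hat\Sigma_{bb}$. By (A3), $y^2\le M$, and so

$$\eta\ge\frac1{M\hat\Sigma_{bb}}.\tag{A.5}$$

**Step 4: correlation with $\zeta$.** Given $V$, the variable $NK_{jj}/\hat K_{jj}$ has the $\chi^2_{N-p+1}$ distribution [22]. Also, $K_{jj}\le(VV^\top)_{jj}\le M$. Cauchy–Schwarz and the inverse moments of the chi-squared distribution give

$$\mathbb E[n_{ab}^{2L}\mid V]\le M^{2L}\prod_{j=1}^{2L}\frac{N}{N-p+1-2j}\le(2M)^{2L}.\tag{A.6}$$

The variables $x,y$ are bounded by (A3), so $\zeta$ is square integrable. Together with Lemma A.1 and (A.6), this shows that $\zeta F$ is integrable.

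The conditional law of $(x,y)$ given $\mathcal G$ equals its conditional law given $\mathcal F$. Thus $\zeta$ is conditionally orthogonal to every monomial of $F$ except $x^Ly^L$, and

$$\mathbb E[\zeta F]=\mathbb E[c_L\zeta^2]\ge M^{-L}\,\mathbb E[\zeta^2\hat\Sigma_{bb}^{-L}]\ge M^{-2L}\lambda_{a\to b}^2 .$$

Here we used (A.4), (A.5), and Jensen's inequality conditionally on $V$. On the other hand, Cauchy–Schwarz and (A.6) give

$$\mathbb E[\zeta F]\le(2M)^L\lambda_{a\to b}\big(\mathbb E\Phi(Q)^2\big)^{1/2}.$$

Comparing the two bounds proves the lemma. ∎

*Proof of Theorem 3.* Since $s\le2^{-L}$, condition (7) implies $N\ge2p+8L$ when $c_*$ is large. The statistic (4) is symmetric in $a,b$, so we may fix a pair with $\lambda_{a\to b}\ge\lambda$.

For $Q\in\mathcal P$, define the loss $\ell_Q$ of a subject to be $\Phi(Q)^2$ if $Q$ is admissible at that subject's $A$, and $1$ otherwise. By Lemma A.1, $0\le\ell_Q\le1$. Replacing $Q_1(A),\dots,Q_L(A)$ by zero wherever $Q$ is inadmissible and applying Lemma A.3 gives

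$$\mathbb E\ell_Q\ge s^2\qquad\text{for every }Q\in\mathcal P.\tag{A.7}$$

We transfer this bound to the sample with two standard results.

- Any $n\ge d$ polynomials of degree at most $t$ in $d$ real variables have at most $(8etn/d)^d$ sign patterns, with zero allowed as a sign. This is a form of Warren's bound [23].
- If a class of sets induces at most $\mathcal N$ subsets of any $m$ points, its empirical and true probabilities differ by more than $\epsilon$ somewhere in the class with probability at most $8\mathcal Ne^{-m\epsilon^2/32}$ [24, Theorem 12.5].

Consider the sets $\{\ell_Q\le\theta\}$ with $Q\in\mathcal P$ and $0\le\theta<1$. They have at most

$$1+\sum_{j=1}^Lp^{2j}p^{2j(k+1)}\le d=2p^{2L(k+2)}$$

real parameters. A symmetric matrix is positive semidefinite exactly when all elementary symmetric functions of its eigenvalues are nonnegative. Membership of one subject is therefore decided by the signs of at most $3Lp^L$ polynomials of degree at most $p^L$ in these parameters. We may thus take

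$$\mathcal N=(24eLp^{2L}m/d)^d .$$

Take $\epsilon=s^2/4$. For large $c_*$, condition (7) makes $8\mathcal Ne^{-ms^4/512}$ at most $\delta/(2p^2)$. Integrating over $\theta$ and using (A.7), we obtain, outside an event of that probability,

$$T_{ab}^2\ge\inf_{Q\in\mathcal P}\frac1m\sum_i\ell_Q(i)\ge\frac34s^2.\tag{A.8}$$

Next we bound $\rho$. The singular values of an $N\times p$ standard Gaussian matrix lie within $\sqrt p+t$ of $\sqrt N$, except with probability at most $2e^{-t^2/2}$ [25]. By (7), with probability at least $1-\delta/2$, every subject satisfies $e^{-\Delta/2}I\preceq W\preceq e^{\Delta/2}I$. Then (A.3) and (A4) give

$$e^{-2\Delta}\le\mu_-\le\mu_+\le e^{2\Delta}.$$

Hence $\rho\le\tanh(2\Delta)$, and (6) gives $\rho^k\le s/4$.

With probability at least $1-\delta$, this bound and (A.8) hold for all the pairs under consideration. For each of them, $T_{ab}-\rho^k\ge0.6s$, even if $T_{ab}$ is first decreased by $s/100$. Since $\pi\le s^2/8$ and $\nu\ge N/2\ge20/s^2$, we get $Y_{ab}\ge4$. Therefore

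$$P_{ab}\le e^{-m/2}\le q/p^4\le q/H^*,$$

and Step 3 reports the pair. ∎

## B. Computational Complexity

**Solving the program.** Map $Q$ to the list of matrices

$$(A(i)^{-1/2})^{\otimes j}\,Q_j(A(i))\,(A(i)^{-1/2})^{\otimes j},\qquad i\le m,\ j\le L.$$

The image of $\mathcal P$ is a linear space that can be computed by linear algebra. In this space, the constraints say that every listed matrix lies between $0$ and $I$.

The choice $Q_j=A^{\otimes j}/2$ maps to $(I/2,\dots,I/2)$. The feasible set contains the relative Frobenius ball of radius $1/2$ about that point, and it lies in the ball of radius $(mLp^L)^{1/2}$. The objective is convex and takes values in $[0,1]$ on the feasible set.

The ellipsoid method [26] therefore computes a lower bound on $T_{ab}$, within $1/(100N)$ of its value, in a number of operations polynomial in $m,N,d$. Using a lower bound preserves Theorem 2. Under (7), the error is at most $s/100$, which the proof of Theorem 3 allows.

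**A common step in the reductions.** For a precision matrix $K$, write

$$\psi(D)=K_{aD}K_{DD}^{-1}K_{Db}.$$

If $K_{ab}=\psi(D)$, then $X_a\perp X_b\mid X_{R\setminus D}$. The distribution then follows the DAG with order $R\setminus D,\,a,\,b,\,D$ that has all forward edges except $a\to b$. If one $D$ works for all subjects, a valid procedure therefore reports the pair with probability at most $q$.

Procedures read their data to polynomially many bits. Such Gaussian data can be simulated in polynomial time with negligible error.

*Proof of Theorem 4.* There is $\gamma\in(0,1)$ for which the following problem is NP-hard [27]. Given a 3-regular graph on $n$ vertices and a number $0\le c\le3n/2$, distinguish a maximum cut of at least $c$ from one of at most $c-\gamma n$.

We use the cut-norm encoding of [28]. Let $B$ be the $n\times3n$ matrix with a column $e_i-e_j$ for each ordered edge $(i,j)$. Then $\|B\|\le4$, and the maximum of $u^\top Bv$ over zero-one vectors $u,v$ equals the maximum cut.

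Let $R$ consist of the vertex set $R_1$, the set $R_2$ of ordered edges, and $n$ further regions $R_3=\{1,\dots,n\}$. Put $t=\gamma/120$. Define a symmetric matrix $K$ with unit diagonal by

$$K_{R_1R_2}=-tB,\qquad K_{ai}=K_{be}=t/\sqrt n\quad(i\in R_1,\ e\in R_2),$$

$$K_{al}=-K_{bl}=t2^{-l/2}\quad(l\in R_3),\qquad K_{ab}=t^3(c/n-\gamma/2),$$

with all other off-diagonal entries zero. Then $\|K-I\|\le8t<1/2$.

Let $u,v$ be the indicator vectors of $D\cap R_1$ and $D\cap R_2$. Expanding $K_{DD}^{-1}$ in a Neumann series gives

$$\psi(D)=\frac{t^3}{n}u^\top Bv+\theta(u,v)-t^2\sum_{l\in D\cap R_3}2^{-l},$$

where

$$|\theta(u,v)|\le\frac{\sqrt3\,t^2(4t)^2}{1-4t}\le\frac{\gamma t^3}4 .$$

Suppose that the maximum cut is at most $c-\gamma n$. Then $K_{ab}-\psi(D)\ge\gamma t^3/4$ for every $D$. All Schur complements of $K$ have diagonal entries at most $1$. Hence every partial correlation of $a,b$ has absolute value at least $c_0=\gamma t^3/4$.

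Suppose instead that the maximum cut is at least $c$, and choose optimal $u,v$. With $D\cap R_3$ empty, $\psi(D)-K_{ab}$ lies in $[0,3t^3]\subseteq[0,t^2/2]$. Choosing $D\cap R_3$ by binary expansion makes $|\psi(D)-K_{ab}|\le2^{-n}$.

Replacing $K_{ab}$ by $\psi(D)$ now gives a null model at Kullback–Leibler divergence $O(4^{-n})$ per observation. By Pinsker's inequality, an efficient valid procedure reports the pair under $K$ with probability at most $q+o(1)$.

A procedure that detected the stated class would thus distinguish the two cases with constant advantage. Repetition would give ${\rm NP}\subseteq{\rm BPP}$. ∎

*Proof of Theorem 5.* **(i)** Put $t=\Delta/20$ and $r=\lfloor\kappa/4\rfloor-2$. Choose $\kappa_0$ so large that $r\ge\max(2,\kappa/8)$ and (G) applies to $r$, with predicate $f$. Let

$$R=\{0,1\}^r\times\{1,\dots,r\}\times\{1,\dots,n\},$$

so that $p=2+r2^rn$. We turn each labeled tuple $(S,\chi)$, with $S=(i_1,\dots,i_r)$, into one subject.

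For each $\alpha\in\{0,1\}^r$, form the path

$$(\alpha,1,i_1),\ \dots,\ (\alpha,r,i_r).$$

These paths are disjoint. Give $K_{RR}$ unit diagonal, entries $-t$ between consecutive regions of each path, and zeros elsewhere. With $h=t2^{-r/2}$, join $a$ to the first region of each path by the entry $h$. Join $b$ to the last region of path $\alpha$ by the entry $hf(\alpha)$. All other entries between $\{a,b\}$ and $R$ are zero.

Let $\Theta$ be the tridiagonal block of one path, and put $\tau=h^2(\Theta^{-1})_{1r}$. The Neumann series of $\Theta^{-1}$ has nonnegative terms and gives

$$t^{r+1}2^{-r}\le\tau\le t^2 .$$

Write $U=\{a,b\}$ and $J=K_{UR}K_{RR}^{-1}K_{RU}$. The matrix $J$ does not depend on $(S,\chi)$, and $\|J\|\le4t^2$. Draw $y$ uniformly from $\{1,1+t\}$, and complete $K$ by setting

$$x=\frac{\tau\chi-J_{ab}}{y},\qquad K_{UU}=J+\begin{pmatrix}1+x^2&xy\\xy&y^2\end{pmatrix}.$$

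Then $K_{ab}=\tau\chi$ and $|x|\le5t^2$. The diagonal blocks of $K-I$ have norm at most $3t$, and its off-diagonal block has norm at most $\sqrt2\,t$. Thus $\|K-I\|\le5t$. Since $(1+5t)/(1-5t)\le e^\Delta$, assumptions (A3) and (A4) hold with $M=2$.

Suppose first that $\chi=f(z_S)$ for a fixed $z$. Take

$$D=\{(\alpha,j,i):z_i=\alpha_j\}.$$

Exactly one path, the one with $\alpha=z_S$, lies entirely in $D$. Every other path is broken and contributes zero to $\psi(D)$. Hence $\psi(D)=\tau f(z_S)=K_{ab}$ in every subject. A valid procedure reports the pair with probability at most $q$.

Now suppose that the labels are independent uniform signs. Factor $K=VV^\top$, with $V$ upper triangular in the order $a,b,R$ and with positive diagonal. This represents the subjects as independent, identically distributed models (1). We have $V_{ab}=x$ and $V_{bb}=y$, and all other entries of $V$ are functions of $S$.

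Given those entries, $(\chi,y)$ is uniform on four points. For any constants $d_0,d_1,d_2$, the part of $xy-d_0-d_1x-d_2y$ that is odd in $\chi$ equals $\tau\chi(1-d_1/y)$. Therefore

$$\lambda_{a\to b}^2\ge\tau^2\min_{d_1}\mathbb E(1-d_1/y)^2=\frac{\tau^2t^2}{2(1+(1+t)^2)}\ge\frac{\tau^2t^2}{9}.$$

Since $\Delta\le1/4$, this gives

$$\lambda_{a\to b}\ge(\Delta/40)^{r+2}\ge\Delta^{4(r+2)}\ge\Delta^\kappa .$$

The population thus belongs to the stated class.

Take $c_1=c/16$, with $c$ as in (G). For large $n$ we have $p\le n^2$, so $p^{c_1\kappa}\le n^{cr}$. An efficient valid procedure that detected the class with this many subjects would distinguish the two kinds of labels, contradicting (G).

**(ii)** Apply Theorem 3 with $s=\Delta^\kappa/16$ and $\delta=(1-q)/2$. For $\Delta\le1/4$ we have $\coth(2\Delta)\ge\Delta^{-1/2}$ and $4/s\le\Delta^{-\kappa-3}$. Hence (6) holds for some even $k\le2\kappa+8$, and (7) gives the stated number of subjects. Validity follows from Theorem 2.

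**(iii)** In Algorithm 1, replace $(T_{ab}-\rho^k)_+^2$ by

$$\min_{C\subseteq R}\frac1m\sum_i\hat r_{ab|C}(i)^2 .$$

The proof of Theorem 2 shows that the resulting procedure is valid.

For each $C$, apply Lemma A.3 to $Q_1(A)=A-A[A_{DD}^{-1}]A$. Together with (A.2), this gives $\mathbb E\hat r_{ab|C}^2\ge s^2$. By the Chernoff bound and a union bound, the minimum above is at least $s^2/2$, except with probability at most $2^pe^{-ms^2/8}$. Taking $N\ge2p+8+16/s^2$ and $m$ a sufficiently large multiple of $p/s^2$ makes the power tend to one. ∎
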